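# UNCONSTRAINED MINIMIZATION WITH LIMITED MEMORY: OPTIMAL RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The secant method minimizes a smooth $f:R^n\to R$ with one gradient per step. If its steps stay in general position, its order is at least the root $\tau>1$ of $t^{n+1}=t^n+1$. However, it stores a matrix. We ask what order is possible with less memory.

Suppose that a method evaluates $f$ and $\nabla f$ in a bounded region, and keeps between evaluations at most $\mu$ bits for each bit of accuracy it has reached. For $n<\mu\le\tau^{2n}-1$, the best local order on functions with a Lipschitz Hessian and a nondegenerate minimum is exactly the positive root of $t^n+\dots+t=\mu$. For every $\mu>n$, this root bounds the order on almost every strictly convex quadratic. In particular, quadratic convergence requires $\mu\ge2^{n+1}-2$.

We also consider methods which store $m$ real vectors exactly, follow semialgebraic rules, and tolerate data errors of size $\|\nabla f\|^\sigma$ for a fixed integer $\sigma\ge2$. For $m$ between an absolute constant and $n$, their best order $p$ satisfies $n\ln p=\ln m+O(\ln\ln m)$.

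**KEY WORDS**

Unconstrained minimization, Limited memory, Convergence rates, Lower bounds.

## 1. Introduction

A first order method sees only values and gradients of $f$. Whatever it knows about curvature must be remembered from earlier steps, so its rate of convergence should depend on the size of its memory. Two classical results mark the ends of the range.

The restarted conjugate gradient method stores a few vectors, and squares the error every $n$ line searches [7].

The secant method stores $n+1$ points and gradients. When its steps stay in general position, its order is at least the root $\tau>1$ of $t^{n+1}=t^n+1$ (see [10,13]). Here $\tau^n\sim n/\ln n$.

Barzilai [1] studied the effect of memory on algorithms which interpolate $f$ at the last few iterates and move to a stationary point of the interpolant. He restricted $f$ to a curve through the iterates and obtained the one-dimensional rates. He concluded that two points with first order data give quadratic convergence in every dimension, and that further memory is of little use.

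His argument assumes the boundedness of coefficients which involve derivatives of the curve. Smoothness of $f$ and of the interpolants does not ensure this. For example, identify $R^2$ with the complex plane, and let
$$f(x)=\tfrac12|x|^2,\qquad x_k=\zeta^k,\qquad \zeta=e^{i\pi/6}/\sqrt3 .$$
Let $T_k$ be $f$ plus the squared distance to the line through $x_{k-1}$ and $x_k$. Then $T_k$ matches $f$ and $\nabla f$ at both points, its Hessian has eigenvalues 1 and 3, and its minimizer is $x_{k+1}$. The convergence is only linear.

We take up the question for arbitrary first order methods. Since one real number can encode any amount of data, memory must be measured with some care. We do this in two ways.

In Section 2 we count bits, and allow arbitrary rules with evaluation points in a bounded region. With $\mu$ stored bits per bit of accuracy reached, the indicial equation turns out to be

$$t^n+t^{n-1}+\dots+t=\mu. \tag{1}$$

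For $\mu>n$, no method exceeds its positive root, except on a null set of quadratics. A secant method attains the root on functions with a Lipschitz Hessian, as long as the root does not exceed $\tau$ (Theorem 1).

In Section 3 we count real numbers, and allow exact arithmetic. We require semialgebraic rules and tolerance of high order errors in the data. With $m$ vectors, where $m$ is large and at most $n$, the best method multiplies the number of correct digits by $m^{1+o(1)}$ per $n$ evaluations (Theorem 2).

The main difficulty is that a method may store anything at all about its past. We avoid examining what it stores. Instead we fix the contents of the memory, and show that very few quadratics permit rapid progress in the next $n$ steps.

## 2. Minimization with Finite Memory

Let $\Omega$ be an open ball in $R^n$. The norm is Euclidean, and $\log$ has base 2. Let $\mathcal F$ be the class of differentiable functions on $\Omega$ with a stationary point $x^*\in\Omega$, near which the Hessian exists and is Lipschitz, and at which $H=\nabla^2f(x^*)$ is positive definite. Let $\mathcal Q$ be the set of quadratics in $\mathcal F$, with Lebesgue measure on their coefficients.

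A method generates states $z_k$ and points $x_k$ by

$$x_k=X_k(z_k)\in\Omega,\qquad z_{k+1}=\Phi_k\big(z_k,f(x_k),\nabla f(x_k)\big). \tag{2}$$

In this section $z_k$ is a binary string of finite length $|z_k|$, the string $z_0$ is fixed, and $X_k,\Phi_k$ are arbitrary Borel maps. Work within a step is free and exact. The accuracy reached at step $k$ is
$$\ell_k=\max\Big\{1,\ \max_{i\le k}\log\frac1{\|x_i-x^*\|}\Big\}.$$
We say that the method *uses memory $\mu$* on $f$ if $\limsup|z_k|/\ell_k\le\mu$. Its *order* on $f$ is $\limsup\ell_k^{1/k}$.

Writing down one point to the current accuracy takes $\mu=n$. Keeping $S$ numbers of $\sigma\ell_k$ bits each takes $\mu=\sigma S$. We denote the positive root of (1) by $p(\mu)$.

### Progress from a fixed state

Fix a compact set $\mathcal K\subset\mathcal Q$ and a number $0<\alpha<1$. Consider a Borel procedure which starts at a fixed $y_0\in\Omega$ and chooses $y_1,\dots,y_n\in\Omega$, each from the values and gradients at the preceding points. Put
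$$\Gamma_j=\min_{0\le i\le j}\|\nabla f(y_i)\|.$$
We shall bound the integral of $(\Gamma_1\cdots\Gamma_n)^{-\alpha}$ over $\mathcal K$. Constants in this argument depend only on $n,\Omega,\mathcal K,\alpha$. Choose $\kappa\ge1$ so that $\kappa^{-1}I\le H\le\kappa I$ on $\mathcal K$.

Describe $f$ by $H$, $g=\nabla f(y_0)$ and $\varphi=f(y_0)$. This change of coordinates has determinant one, and maps $\mathcal K$ into a bounded set independent of $y_0$. It therefore suffices to bound the integral over $\mathcal K$ under a Gaussian law. We take $H,g,\varphi$ independent, with $g,\varphi$ standard normal and the density of $H$ proportional to $\exp(-\operatorname{tr}H^2/4)$.

Choose orthonormal vectors $v_1,\dots,v_n$ successively, by a Borel rule, so that
$$y_j-y_0\in V_j=\operatorname{span}(v_1,\dots,v_j),\qquad V_0=\{0\}.$$
Let $\mathcal I_j$ be the $\sigma$-field generated by $\varphi,g,Hv_1,\dots,Hv_j$. It determines the values and gradients at $y_0,\dots,y_j$, and hence also $y_{j+1}$ and $v_{j+1}$.

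Given $\mathcal I_j$, the compression of $H$ to $V_j^\perp$ has the same Gaussian law in dimension $n-j$. This follows by induction. The law is orthogonally invariant, its upper triangular entries are independent, and in a basis beginning with $v_{j+1}$ the vector $Hv_{j+1}$ reveals only the first row and column. Consequently, given $\mathcal I_{j-1}$, the vector $Hv_j$ is a known vector of $V_{j-1}$ plus a Gaussian vector with bounded density on $V_{j-1}^\perp$.

Let $\Pi_j$ be the orthogonal projection onto $(HV_j)^\perp$, which has dimension $n-j$ almost surely. Put $\rho_j=\|\Pi_jg\|$. For $i\le j$ we have $\nabla f(y_i)\in g+HV_j$, so $\|\nabla f(y_i)\|\ge\rho_j$. Define
$$a_j=\min\Big\{1,\frac{\|\nabla f(y_j)\|}{\rho_{j-1}}\Big\},\qquad Y_j=a_j\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{n-j},$$
with $Y_n=a_n$. Then $\Gamma_j\ge\rho_{j-1}a_j$, and multiplication gives

$$\Gamma_1\cdots\Gamma_n\ \ge\ \|g\|^n\,Y_1\cdots Y_n. \tag{3}$$

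The estimate below also shows, inductively, that the denominators are almost surely nonzero on the events where we use them.

Let $A_j\in\mathcal I_j$ be the event that, for $1\le i\le j$,
$$\|Hv_i\|\le\kappa,\qquad \|\Pi_iu\|\ge\kappa^{-2}\|u\|\quad\text{for all }u\perp V_i .$$
These events decrease, and they contain $\mathcal K$. Indeed, for $u\perp V_i$ and $v\in V_i$ we have on $\mathcal K$
$$(u-Hv)^TH^{-1}u=u^TH^{-1}u\ge\kappa^{-1}\|u\|^2,$$
whence $\|u-Hv\|\ge\kappa^{-2}\|u\|$.

Condition on $\mathcal I_{j-1}$, and suppose that $A_{j-1}$ holds. Then $\Pi_{j-1}$ maps $V_{j-1}^\perp$ onto $(HV_{j-1})^\perp$ with bounded inverse. Hence $w=\Pi_{j-1}Hv_j$ has bounded density on the latter space. Write
$$\Pi_{j-1}g=\rho_{j-1}e,\qquad w=w_1e+w',\qquad w'\perp e,$$
so that $w'$ ranges over a space of dimension $n-j$. On $A_j$ we have $\|w\|\le\kappa$, and therefore
$$\rho_j/\rho_{j-1}=\operatorname{dist}(e,Rw)=\|w'\|/\|w\|\ge\|w'\|/\kappa .$$

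Also $\Pi_{j-1}\nabla f(y_j)=\rho_{j-1}(e+tw)$, with $t$ determined by $\mathcal I_{j-1}$. If $|t|\le1/(2\kappa)$, then $\|e+tw\|\ge1/2$. Otherwise $\|e+tw\|\ge|w_1+1/t|/(2\kappa)$. In either case there is a number $t'$, determined by $\mathcal I_{j-1}$, such that
$$Y_j\ge c\,\min\{1,|w_1-t'|\}\,\|w'\|^{n-j}\qquad\text{on }A_j .$$
Since $\alpha<1$, the right side raised to the power $-\alpha$ is integrable over $\|w\|\le\kappa$, uniformly in $t'$. Thus
$$E\big[1_{A_j}Y_j^{-\alpha}\mid\mathcal I_{j-1}\big]\le C\,1_{A_{j-1}}.$$
We apply this in (3) for $j=n,\dots,1$, and use $E\|g\|^{-\alpha n}<\infty$. This proves

**Lemma 1.** *There is a constant $C=C(n,\Omega,\mathcal K,\alpha)$ such that every procedure of the above kind satisfies*
$$\int_{\mathcal K}(\Gamma_1\cdots\Gamma_n)^{-\alpha}\,df\le C.\qquad\square$$

### The difference relation

Fix a method. Starting it at step $k$ from an arbitrary string $z$ gives a procedure as in Lemma 1. Denote the resulting product $\Gamma_1\cdots\Gamma_n$ by $W_{k,z}(f)$. Since $\sum_z2^{-|z|/\alpha}<\infty$, the series
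$$\sum_{k\ge0}\sum_z(k+1)^{-2}\,2^{-|z|/\alpha}\,W_{k,z}(f)^{-\alpha}$$
has a finite integral over $\mathcal K$. For almost every $f\in\mathcal K$ its terms are therefore bounded. In particular this holds for the terms with $z=z_k$, the state actually reached on $f$. So no iterate equals $x^*$, and
$$\log(1/W_{k,z_k})\le\alpha^{-2}|z_k|+O(\log k).$$

If $\ell_{k+1}>\ell_k$, the maximum defining $\ell_{k+j}$ is attained at one of $x_{k+1},\dots,x_{k+j}$. In that case $\log(1/\Gamma_j)\ge\ell_{k+j}-\log\kappa$ for $j=1,\dots,n$. Exhausting $\mathcal Q$ by compact sets, and letting $\alpha\to1$ along a sequence, we obtain

**Lemma 2.** *For every method, almost every $f\in\mathcal Q$ has the following property. All $\ell_k$ are finite, and for every $\varepsilon>0$,*

$$\ell_{k+1}+\ell_{k+2}+\dots+\ell_{k+n}\le(1+\varepsilon)|z_k|+O(\log k) \tag{4}$$

*as $k\to\infty$ through the indices with $\ell_{k+1}>\ell_k$.* □

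We now solve (4). Suppose that the method uses memory $\mu$ on such an $f$. Take $q>\max\{1,p(\mu)\}$, so that $Q=q+\dots+q^n$ exceeds both $n$ and $\mu$. Put
$$\xi_k=(\ell_k+k)q^{-k},\qquad \pi_j=q^j/Q .$$
For every $k$ from some $k_0$ on, at least one of the inequalities
$$\sum_{j=1}^n\pi_j\xi_{k+j}\le\xi_k,\qquad\qquad \xi_{k+1}\le\xi_k$$
holds. The first follows from (4) if $\ell_{k+1}>\ell_k$. The second holds if $\ell_{k+1}=\ell_k$.

Consider a random walk starting at $k_0$. Where the first inequality holds, it advances by $j$ with probability $\pi_j$. Elsewhere it advances by one. Along the walk, $\xi$ is a nonnegative supermartingale.

For any $k\ge k_0$, the walk enters $\{k-n+1,\dots,k\}$. Each unit step has probability at least $\pi_1$, so the walk visits $k$ with probability at least $\pi_1^n$. Stopping it when it first reaches or passes $k$ gives $\pi_1^n\xi_k\le\xi_{k_0}$. Hence $\ell_k=O(q^k)$, and

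$$\limsup\ell_k^{1/k}\le\max\{1,p(\mu)\}. \tag{5}$$

### A method attaining the bound

Let $\mu>n$ and $p=p(\mu)$. Assume that $f\in\mathcal F$, and that either $p\le\tau$ or $f$ is quadratic. We construct a secant method which saves memory in two ways. Its old points are recovered from the leading digits of the newest one. Each curvature coefficient is stored only to the precision needed at its last use.

Place the origin at the starting point, and make one preliminary evaluation there. We may assume $\nabla f(0)\ne0$. For an integer $\lambda\ge1$ define
$$\Delta_k=\lceil\lambda(p-1)p^k\rceil,\qquad L_0=3\lambda,\qquad L_{k+1}=L_k+\Delta_k,\qquad h_k=2^{-L_k}.$$
The method selects and stores the largest $\lambda$ for which $h_n^2\ge\|\nabla f(0)\|$. This $\lambda$ tends to infinity as the starting point tends to $x^*$.

The $\Delta_k$ are nondecreasing. If $p\le\tau$, then $(p-1)p^n\le1$, and so

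$$L_{k-n}\ge2\lambda+\lambda p^{k-n}\ge\Delta_k+\lambda\qquad(k\ge n). \tag{6}$$

Let $e_0,e_1,\dots$ run cyclically through the coordinate vectors. The method forms grid points $c_k\in h_kZ^n$, beginning with $c_0=\dots=c_n=0$. Its evaluation points and normalized steps are
$$x_k=c_k+4nh_ke_k,\qquad u_k=\frac{x_k-x_{k+1}}{4nh_k}.$$

Let $[\,\cdot\,]_b$ denote rounding to the nearest multiple of $2^{-\Delta_{b+n}-\lambda}$. For $0\le b\le a\le b+n-1$ put
$$t_{ab}=\Big[\frac{u_b^T\nabla f(x_a)}{4nh_a}\Big]_b,\qquad G_{ab}=G_{ba}=t_{ab}-\Big[\frac{u_b^T\nabla f(x_{a+1})}{4nh_a}\Big]_b .$$
For $k\ge n$, let $U_k$ have columns $u_{k-n},\dots,u_{k-1}$, and let $G_k=(G_{ab})_{k-n\le a,b<k}$. We take for $c_{k+1}$ a point of $h_{k+1}Z^n$ nearest to

$$\hat x_{k+1}=x_k-U_kG_k^{-1}U_k^T\nabla f(x_k). \tag{7}$$

If an operation is undefined or would leave $\Omega$, the method stays where it is. The following induction shows that this does not happen for large $\lambda$.

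We claim that

$$\|c_k-x^*\|_\infty\le h_k\qquad\text{for all }k. \tag{8}$$

The constants in the proof depend on $f$ and $n$, but not on $k$ or $\lambda$. For $k\le n$ the claim follows from $\|x^*\|=O(h_n^2)$.

Assume (8) up to some $k\ge n$. For $a<k$ and large $\lambda$,
$$\|u_a-e_a\|\le\frac1{4\sqrt n}+2^{1-\Delta_0}\le\frac1{2\sqrt n}.$$
Thus $U_k$ is within $1/2$ of a permutation matrix in the operator norm. Since $\nabla f(x)=H(x-x^*)+O(\|x-x^*\|^2)$, we have for $k-n\le b\le a<k$
$$G_{ab}=u_b^THu_a+O(h_a)+O(2^{-\Delta_{b+n}-\lambda}).$$
By (6), both errors are $O(\eta)$, where $\eta=2^{-\Delta_k-\lambda}$. Therefore $G_k=U_k^THU_k+O(\eta)$ is invertible, and $U_kG_k^{-1}U_k^T=H^{-1}+O(\eta)$. Now (7) gives
$$\|\hat x_{k+1}-x^*\|=O(\eta h_k)+O(h_k^2)=O(2^{-\lambda}h_{k+1}).$$
For a quadratic the terms $O(h_a)$ and $O(h_k^2)$ are absent, and (6) is not needed. For large $\lambda$ the last bound is at most $h_{k+1}/2$. Rounding adds at most $h_{k+1}/2$ in each coordinate, which proves (8).

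It follows that $3nh_k\le\|x_k-x^*\|\le5nh_k$. For the selected $\lambda$, we thus have $\ell_k=L_k+O(1)=\lambda p^k+O(k)$.

It remains to count the bits. Besides $\lambda$, the state before the evaluation at $x_k$ contains the following items, with negative indices omitted.

- The point $c_k$. This takes $nL_k+O(1)$ bits.
- The points $c_{k-n},\dots,c_{k-1}$. By (8), $\|c_j-c_k\|_\infty\le2h_j$. Given $c_k$, each of them has at most $5^n$ possible values, so they take $O(1)$ bits.
- For $k-n\le b<k$, the numbers $G_{ab}$ with $b\le a\le k-2$, and the number $t_{k-1,b}$. For $b=k-n+j$ these are $n-j$ bounded numbers, of $\Delta_{k+j}+\lambda+O(1)$ bits each.

This state suffices. On receiving $\nabla f(x_k)$, the method completes the numbers $G_{k-1,b}$ and computes $c_{k+1}$. It then knows $u_k$, forms the numbers $t_{kb}$, and discards everything with index $k-n$.

Delimiting the stored integers costs $O(k)$ further bits. Therefore
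$$|z_k|\le nL_k+\sum_{j=0}^{n-1}(n-j)\Delta_{k+j}+O(k)=L_{k+1}+\dots+L_{k+n}+O(k).$$
This matches (4), and gives $\limsup|z_k|/\ell_k\le p+\dots+p^n=\mu$.

Finally, $\tau^n(\tau-1)=1$ implies
$$\tau+\dots+\tau^n=\tau^{n+1}(\tau^n-1)=\tau^{2n}-1,$$
so the condition $p\le\tau$ means $\mu\le\tau^{2n}-1$. Together with (5), this proves our main result.

**Theorem 1.** *Let $n\ge1$ and $\mu>0$, and let $p(\mu)$ be the positive root of (1).*

*(a) For every method (2) with finite binary states, and almost every $f\in\mathcal Q$: if the method uses memory $\mu$ on $f$, its order on $f$ is at most $\max\{1,p(\mu)\}$.*

*(b) Let $n<\mu\le\tau^{2n}-1$. For every $f\in\mathcal F$ and every starting point sufficiently close to $x^*$ and different from it, method (7) converges to $x^*$, uses memory $\mu$, and has order $p(\mu)$. Moreover,*
$$\frac{\log\|x_{k+1}-x^*\|}{\log\|x_k-x^*\|}\to p(\mu).$$
*For $f\in\mathcal Q$ the same holds for every $\mu>n$.* □

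For almost every quadratic, part (a) applies to all rational starting points at once. Hence $p(\mu)$ is the best local order on $\mathcal F$ throughout the range of (b).

**Corollary.** *For locally convergent methods on $\mathcal F$ with finite binary states:*

1. *An order greater than one is possible if and only if $\mu>n$.*
2. *The least memory which permits the secant order $\tau$ is exactly $\mu=\tau^{2n}-1\sim(n/\ln n)^2$.*
3. *Order two is impossible if $\mu<2^{n+1}-2$.*
4. *If $\mu=mn$ with $m>1$ fixed and $n\to\infty$, the best order is $1+(y+o(1))/n$, where $y>0$ solves $(e^y-1)/y=m$.*

The last assertion follows from $n^{-1}\sum_{j=1}^n(1+y/n)^j\to(e^y-1)/y$.

**Remark.** By Fubini's theorem, part (a) holds almost surely for randomized methods, even if their random numbers are stored free of charge. Method (7) uses no function values. Its analysis needs only the invertibility of $H$, so it also locates nondegenerate saddle points.

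## 3. Minimization with Real Registers

Theorem 1 ties the working precision to the accuracy reached, and method (7) stores many short numbers. We now show that nearly the same law governs methods which store a fixed number of exact real vectors.

A *method with $S$ registers*, $S\ge n$, is an iteration (2) with $z_k\in R^S$ and semialgebraic maps $X_k,\Phi_k$. The state $z_0$ is a semialgebraic function of the starting point $x_0$. Such rules include arithmetic, comparisons, and the solution of polynomial systems.

Fix an integer $\sigma\ge2$. The value and the gradient supplied at $x_k$ may each be in error by at most $\|\nabla f(x_k)\|^\sigma$. We say that the method has *order at least $p$* if there is a $c>0$ such that, for every $f\in\mathcal F$ and every $k$,

$$\min_{j\le k}\|x_j-x^*\|=O\big(\|x_0-x^*\|^{cp^k}\big)\qquad\text{as }x_0\to x^*, \tag{9}$$

uniformly over the permitted errors.

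We use the following facts from [3]. Sets defined by first order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ off a semialgebraic set of smaller dimension.

We also use Wongkew's theorem [15]. The points of $[0,1]^D$ within distance $a\le1$ of the zero set of a nonzero polynomial have volume at most $Ca$, where $C$ depends only on $D$ and the degree.

### What $S$ registers can distinguish

Let sets $E_r\subset[0,1]^D$, $D\ge2$, and maps $Z_r:E_r\to R^S$ depend semialgebraically on a parameter $r$. Suppose that $\operatorname{vol}E_r\ge\varepsilon$. We show that $Z_r$ has a large fiber, uniformly in $r$.

Call a point *regular* if it has a neighborhood in $E_r$, open in $R^D$, on which the following hold. The map $Z_r$ is $C^1$. Each minor of its Jacobian, and each difference of the absolute values of two minors, has constant sign (possibly zero).

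The points of $\overline{E_r}$ which are not regular form a semialgebraic family of sets of dimension less than $D$. Each such set lies in the zero set of a nonzero polynomial whose degree is bounded independently of $r$. By Wongkew's theorem, some $\theta_0\in E_r$ is at distance more than $a$ from all nonregular points, where $a>0$ is independent of $r$. The ball of radius $a$ about $\theta_0$ then consists of regular points.

On this ball the Jacobian has constant rank $s\le S$, and one fixed $s\times s$ minor has the largest absolute value. Write $\theta=(\theta',\theta'')$, where $\theta''$ corresponds to the columns of that minor. By the rank theorem and Cramer's rule, the fibers are locally graphs $\theta''=\psi(\theta')$ whose partial derivatives are at most one in absolute value.

Every segment of length at most $a/(4D)$ issuing from $\theta_0'$ therefore lifts to a path in the fiber through $\theta_0$, of length at most $a/4$. About the end of each such path take the ball of radius $\delta<a/2$ in the variables $\theta''$. By Fubini's theorem, these balls fill a volume of at least a constant times $\delta^s\ge\delta^S$. The cases $s=0$ and $s=D$ are immediate. We have

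**Lemma 3.** *For such a family and any $\varepsilon>0$, there is a $c'>0$ with the following property. If $\operatorname{vol}E_r\ge\varepsilon$ and $0<\delta<c'$, then for some $z$ the points of $E_r$ within distance $\delta$ of $Z_r^{-1}(z)$ have volume at least $c'\delta^S$.* □

### The bound on the order

Suppose that a method satisfies (9). Fix an integer $1\le d\le n$, and put $T=n-d+2$. Choose a rational $\beta>\sigma S/d$. Then choose $\alpha<1$ and a positive integer $\omega_0$ such that

$$(\alpha d\beta-\sigma S)\,\omega_0>S+n. \tag{10}$$

Put $\omega_l=\omega_0\beta^l$. We shall prove that $cp^{iT-1}\le\omega_i$ for every $i\ge1$.

Fix $i$ and a positive rational $\nu<cp^{iT-1}$. For an integer $N$, consider the quadratics for which

$$\min_{j<iT}\|x_j-x^*\|\le N\|x_0-x^*\|^\nu \tag{11}$$

whenever $\|x_0-x^*\|\le1/N$, for all permitted errors. These sets are semialgebraic, and by (9) they cover $\mathcal Q$. One of them therefore has an interior point $f_0$. We start the method at the minimizer $x_0$ of $f_0$.

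Use the coordinates $(H,x^*,f(x^*))$. Let $H$ and $f(x^*)$ range over small fixed boxes about their values for $f_0$, and let $x^*$ range over the cube of side $r$ centered at $x_0$. For small $r$, all these quadratics satisfy (11) and lie in a fixed compact set $\mathcal K$. Identify this box affinely with $[0,1]^D$. The volume of a subset of the unit cube is at most $Cr^{-n}$ times its measure in $\mathcal Q$.

For $0\le l\le i$, let $B_l(r)$ be the set of quadratics in the box which admit a run with the following properties at every step $j<lT$:

- $\|\nabla f(x_j)\|\ge r^{\omega_l}$;
- the data errors are at most $(1-2^{-l})\|\nabla f(x_j)\|^\sigma$.

These sets are semialgebraic, and $B_0(r)$ is the whole box. We claim that, for $l<i$, the volume of $E_r=B_l(r)\setminus B_{l+1}(r)$ tends to zero with $r$.

Suppose that it stays above some $\varepsilon>0$ along a sequence $r\to0$. For $f\in E_r$, select semialgebraically a run as in the definition of $B_l(r)$, and let $Z_r(f)$ be its state $z_{lT}$. Apply Lemma 3 with $\delta=r^{\sigma\omega_l+1}$. We obtain a state $z$ and a set $E'\subset E_r$ with

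$$\operatorname{vol}E'\ge c'\,r^{S(\sigma\omega_l+1)}, \tag{12}$$

such that each $\tilde f\in E'$ is within $\delta$ of some $f$ with $Z_r(f)=z$.

The values and gradients of $f$ and $\tilde f$ differ by $O(\delta)$ on $\Omega$. Along the run selected for $f$, we have both $\delta\le r\|\nabla f(x_j)\|^\sigma$ and $\delta\le r\|\nabla f(x_j)\|$. So for small $r$ the same data form a run for $\tilde f$. Its errors are at most $(1-2^{-l-1})\|\nabla\tilde f(x_j)\|^\sigma$, and its gradients have norm at least $r^{\omega_{l+1}}$.

Continue this run from $z$ with exact data for $\tilde f$. Since $\tilde f\notin B_{l+1}(r)$, one of the next $T$ gradients has norm less than $r^{\omega_{l+1}}$.

The continuation is a procedure as in Lemma 1, and it is the same procedure for all $\tilde f\in E'$. We have just shown that $\Gamma_{n-d+1}<r^{\omega_{l+1}}$ on $E'$, so that $\Gamma_1\cdots\Gamma_n\le Cr^{d\omega_{l+1}}$ there. Lemma 1 and Markov's inequality give
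$$\operatorname{vol}E'\le C\,r^{\alpha d\omega_{l+1}-n}.$$
By (10), this contradicts (12) as $r\to0$. The claim is proved.

Hence $B_i(r)$ is nonempty for small $r$. For a member of it, (11) gives $r^{\omega_i}=O(r^\nu)$, so $\nu\le\omega_i$. Therefore $cp^{iT-1}\le\omega_0\beta^i$. Letting $i\to\infty$, and then $\beta\to\sigma S/d$, we obtain

**Lemma 4.** *If a method with $S$ registers has order at least $p$, then*
$$p^{\,n-d+2}\le\sigma S/d\qquad\text{for }d=1,\dots,n.\qquad\square$$

### A method with few vectors

We next construct a method which reuses curvature information many times without storing a matrix. It rests on the block Krylov representation of an inverse used by Eberly et al. [9].

Let $3\le b\le n$ and $q=\lceil n/b\rceil$. Write $n=q_1+\dots+q_b$, with each $q_a$ equal to $\lfloor n/b\rfloor$ or $q$. Given fixed vectors $v_1,\dots,v_b$, let $K$ be the square matrix with columns $H^iv_a$, $0\le i<q_a$. Assume for the moment that $K$ is nonsingular. Then

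$$H^{-1}=K\,(K^THK)^{-1}K^T. \tag{13}$$

The entries of $K^THK$ are among the moments $v_a^TH^lv_{a'}$ with $1\le l<q_a+q_{a'}$. There are fewer than $2nb$ of these. Compute the vectors $H^iv_a$, $1\le i\le q_a$, in order of increasing level $i$. This takes $n$ products with $H$. Since $|q_a-q_{a'}|\le1$, each moment is the inner product of two vectors from equal or adjacent levels. Only two levels, or $2b$ vectors, need be held at a time.

Once the moments are stored, (13) can be applied to any $g$ with $2(q-1)$ products and a bounded number of additional vectors. The entries of $K^Tg$ are the numbers $v_a^TH^ig$, which take $q-1$ products. Multiplication by $K$ takes another $q-1$, by Horner's rule.

A cycle of the method starts at a point $x$. Write $g(\cdot)$ for the supplied gradient and put $h=\|g(x)\|$, which is comparable to $\|x-x^*\|$. If $h=0$ we are done. Every product $Hv$ with $v\neq0$ is replaced by
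$$\frac{\|v\|}{h}\Big(g\big(x+hv/\|v\|\big)-g(x)\Big)=Hv+O(h\|v\|).$$
This costs one evaluation, and the estimate includes the data errors because $\sigma\ge2$. The computed moments then have errors $O(h)$, and the computed value of $H^{-1}g$ has error $O(h\|g\|)$.

After computing the moments, we set $y=x$ and perform $J$ corrections $y\leftarrow y-H^{-1}g(y)$ in this approximate way. Each correction multiplies the error by $O(h)$. The last $y$ starts the next cycle. Thus a cycle of $n+J(2q-1)$ evaluations reduces the error to $O(\|x-x^*\|^{J+1})$. It needs at most $(4b+C_0)n$ registers, with $C_0$ absolute.

We now remove the assumption on $K$. For a positive definite $H$, let $\Lambda=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$. The eigenvalues of $\tilde H=\Lambda H\Lambda$ are within constant factors of $\epsilon^2,\dots,\epsilon^{2n}$, and so are distinct for small $\epsilon$. Thus $\tilde H$ has a cyclic vector $v$. The choice $v_a=\tilde H^{q_1+\dots+q_{a-1}}v$ makes the corresponding matrix $\tilde K$ nonsingular.

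For each fixed choice of $\Lambda,v_1,\dots,v_b$, the determinant of $\tilde K^T\tilde H\tilde K$ is a polynomial in $H$. By Hilbert's basis theorem, there is a finite list of choices whose determinants have no common positive definite zero.

Before the first cycle, the method estimates each determinant on this list from its moments, with error $O(h)$. It keeps the choice with the largest estimate, and works thereafter in the variables $\Lambda^{-1}x$. For $x_0$ near $x^*$ the selected determinant is nonzero. The selection takes a fixed number of evaluations, and affects only the constant $c$ in (9).

Finally, take $J=\lfloor b/\ln b\rfloor$. Since $2q-1\le3n/b$, the order $p$ obtained satisfies
$$n\ln p\ \ge\ \frac{\ln(b/\ln b)}{1+3/\ln b}\ \ge\ \ln b-\ln\ln b-3 .$$

**Lemma 5.** *For $3\le b\le n$ there is a method with at most $(4b+C_0)n$ registers which has order at least $\big(e^{-3}b/\ln b\big)^{1/n}$.* □

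Now let $S=mn$. In Lemma 5 take $b=\lfloor m/5\rfloor$. In Lemma 4 take $d=\lceil n/\ln m\rceil$, which gives
$$n\ln p\le\frac{\ln(\sigma m\ln m)}{1-1/\ln m}.$$
The two estimates combine as follows.

**Theorem 2.** *Fix an integer $\sigma\ge2$. Let $P$ be the supremum of the orders (9) of semialgebraic methods with $mn$ registers, under data errors of size $\|\nabla f\|^\sigma$. There are an absolute constant $m_0$ and a constant $C$, depending only on $\sigma$, such that for $m_0\le m\le n$,*
$$\ln m-\ln\ln m-C\ \le\ n\ln P\ \le\ \ln m+\ln\ln m+C.\qquad\square$$

## Summary and Conclusion

The best rate of a first order method depends on both the dimension and the memory. With $\mu$ stored bits per bit of accuracy, it is the positive root of $t^n+\dots+t=\mu$. This holds over the whole range from the storage of one point to the storage needed for the secant order. With $m$ real vectors, under the assumptions of Theorem 2, it is $m^{(1+o(1))/n}$ for large $m$.

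Hence the picture suggested in [1] does not hold in either model. A fixed number of vectors gives order $1+O(1/n)$, and additional memory remains useful until it is within logarithmic factors of a full matrix.

Earlier optimality theorems restrict the information rather than the size of the memory. For one equation, see Brent, Winograd and Wolfe [6] for unlimited memory, and Colbrook [8] for no memory. Brent [5] obtained orders $1+\Theta(\ln n/n)$ per evaluation of a system by reusing a stored Jacobian. Gu [11] analyzes superlinear convergence of a particular limited memory gradient method on quadratics.

The trade-off between bits of memory and evaluations was posed by Woodworth and Srebro [16]. The lower bounds in [2,12] concern nonsmooth convex functions in high dimension, and do not determine local orders.

Several of our tools are borrowed. Conditioning an orthogonally invariant random matrix on adaptive products is used in [4], and summing over all memory states is a standard device. Building a symmetric model from a triangular part of the secant equations is related to Schnabel [14], and enforcing general position to Gragg and Stewart [10]. Lemma 5 combines the reuse of a Jacobian, as in Shamanskii's method (see [5]), with the representation (13) from [9]. To our knowledge, relation (4), a method which matches it, and both bounds of Theorem 2 are new.

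Three limitations should be noted. For nonquadratic functions and $\mu>\tau^{2n}-1$, we have shown only that the best order lies between $\tau$ and $p(\mu)$. Theorem 1 measures memory against the accuracy already reached, and does not bound methods which work from the outset at a prescribed final precision. The upper bound of Theorem 2 relies on the data errors. With exact data and exact arithmetic, conjugate gradients terminate on quadratics, and we do not know whether the same bound holds on $\mathcal F$.
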